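# Global Solution of Empirical Variational Bayesian CCA with Conjugate Priors is Column-Wise Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully-observed variational Bayesian matrix factorization, forcing the posterior to be independent across columns is known to cost nothing. That result needs a prior shared by all rows of a factor. Multi-view models instead give each block of rows (each *view*) its own relevance parameters, and we ask whether column-wise independence is still harmless. We prove that it is for probabilistic canonical correlation analysis (CCA) with two views, more samples than variables, learned unrestricted noise covariances, and conjugate (noise-scaled) priors with learned column variances. Every global minimizer of the free energy is then column-wise independent. We give the solution in closed form, including both noise covariance matrices. It thresholds the sample canonical correlations and reproduces the known correction of their high-dimensional bias. We also show that the structure of CCA matters. With three views, or with two views and white noise, column-wise independence can raise the optimal free energy by at least $\frac15\log M$ for large sample size $M$.

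## 1 Introduction

Matrix factorization (MF) explains an observed matrix by a product of two thin factors. When the rows fall into blocks that describe the same samples, it becomes a multi-view model. The basic example is probabilistic CCA [1], which has two views, each with an unknown noise covariance matrix.

Variational Bayesian (VB) inference for MF usually assumes that the two factors are independent. The simpleVB approximation assumes that their columns are independent as well, and it can be solved analytically under white noise [9]. Nakajima, Sugiyama and Babacan [8] proved that the second assumption does not change the optimum. Later work developed this theory in full [10] and gave a sufficient condition for VB principal component analysis to recover the true dimension [11].

These results cover CCA only in the sense of factorizing one matrix under white noise. Bayesian CCA learns the noise covariances [14], or replaces them by white noise and view-specific relevance parameters [5]. Group factor analysis [6] and linked matrix decomposition [7] also use block-specific priors. These models are fitted iteratively, and we know of no published global solution for them. It is not even clear that the theorem of [8] should persist. Its proof rotates the latent space relative to one prior covariance, whereas a multi-view model has several.

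In this paper, we show that the theorem does persist for CCA with view-specific conjugate priors, when the priors and noise covariances are learned and the samples outnumber the variables (Theorem 1). The reason is an identity that forces the two views to select the same latent axes. It yields a closed-form global solution (Theorem 2) and, for high-dimensional Gaussian data, an exact threshold for dimensionality recovery (Corollary 1). We then show that the theorem fails for three views, and for two views with white noise (Theorem 3).

## 2 Formulation

We first describe the model, and then the two approximations to be compared.

### 2.1 Probabilistic Multi-View Matrix Factorization

Let $Y$ be a fully observed matrix with row blocks $Y_g\in\mathbb R^{L_g\times M}$, $g=1,\dots,G$. The factors are $A=(a_1,\dots,a_H)\in\mathbb R^{M\times H}$ and $B=(b_1,\dots,b_H)$, whose row blocks are $B_g=(b_{g1},\dots,b_{gH})\in\mathbb R^{L_g\times H}$. The model is

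$$p(Y|A,B)=\prod_g|2\pi\Psi_g|^{-M/2}\exp\Big(-\tfrac12\operatorname{tr}\Psi_g^{-1}(Y_g-B_gA^\top)(Y_g-B_gA^\top)^\top\Big),$$

$$a_h\sim\mathcal N(0,I_M),\qquad b_{gh}\sim\mathcal N(0,c_{gh}^2\Psi_g)\qquad\text{independently}.\tag{1}$$

Here $\Psi_g\succ0$, $C_g=\operatorname{diag}(c_{g1}^2,\dots,c_{gH}^2)\succeq0$, and $|\cdot|$ is the determinant. The value $c_{gh}=0$ means that $b_{gh}$ is pruned.

The prior (1) is the standard conjugate one, scaled by the noise covariance. Like CCA itself, the model is therefore equivariant under invertible linear maps of each view. The priors in [5, 14] are not scaled in this way.

### 2.2 Variational Bayesian Approximation

The free energy of a trial distribution $r$ is

$$F=\mathrm{KL}\big(r\,\|\,p(A)p(B)\big)-\langle\log p(Y|A,B)\rangle_r .$$

Matrix-wise independence is the constraint $r=r_A(A)\,r_B(B)$. We work in the empirical Bayesian scenario, and write $F^{\rm VB}$ for the infimum of $F$ over such $r$ and over all $\Psi_g$ and $C_g$.

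### 2.3 SimpleVB Approximation

Column-wise independence is the constraint $r=\prod_hr_{a_h}(a_h)\,r_{b_h}(b_h)$. We write $F^{\rm simple}\ge F^{\rm VB}$ for the corresponding infimum.

If all the $C_g$ were tied together, multiplying $Y_g$ by $\Psi_g^{-1/2}$ would give the model of [8], and the two infima would agree. The question is what happens when the $C_g$ may differ.

## 3 Analytic Solution of VB-CCA under Matrix-wise Independence

Throughout this section, we assume that

$$G=2,\qquad L_1+L_2<M,\qquad Y\text{ has full row rank}.\tag{2}$$

Let $\alpha_g=L_g/M$, and let $\Pi_g$ be the orthogonal projection of $\mathbb R^M$ onto the row space of $Y_g$. The sample canonical correlations $1>\rho_1\ge\rho_2\ge\dots\ge0$ come with orthonormal systems $(u_{gh})_h$ in these row spaces, which satisfy

$$\Pi_1u_{2h}=\rho_hu_{1h},\qquad\Pi_2u_{1h}=\rho_hu_{2h}.$$

We put $\rho_h=0$ for $h>\min(L_1,L_2)$.

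**Theorem 1** *Under (2), for every $H$, the infimum $F^{\rm VB}$ is attained, and every minimizer is column-wise independent. In particular, $F^{\rm simple}=F^{\rm VB}$.*

The proof first eliminates everything except the normalized posterior mean $X$ of $A$. The remaining objective depends on one Gram matrix per view. We then show that these matrices commute at every stationary point.

For $0\le z<1$, define $\theta_g(z)=(z-\alpha_g)_+/(\alpha_g(1-z))$ and

$$\varphi_g(z)=\begin{cases}\alpha_g\log\frac{\alpha_g}{z}+(1-\alpha_g)\log\frac{1-\alpha_g}{1-z}&\text{if }z>\alpha_g,\\[2pt]0&\text{otherwise,}\end{cases}\qquad\varphi_g'(z)=\frac{(z-\alpha_g)_+}{z(1-z)} .$$

Both $\theta_g$ and $\varphi_g'$ vanish on $[0,\alpha_g]$ and increase strictly on $[\alpha_g,1)$. Scalar functions act on symmetric matrices through their eigenvalues. On the set $\mathcal X=\{X\in\mathbb R^{M\times H}:X^\top X\prec I\}$, put

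$$Q=X^\top X,\qquad Z_g=X^\top\Pi_gX,\qquad f(X)=-\log|I-Q|-\sum_g\operatorname{tr}\varphi_g(Z_g).$$

Finally, let $F_0=\frac M2\sum_g\log|2\pi e\,Y_gY_g^\top/M|$.

**Lemma 1** *Let $r$ be matrix-wise independent with $F<\infty$. Put $\widehat A=\langle A\rangle$, $S=\langle A^\top A\rangle$ and $X=\widehat AS^{-1/2}$. Then $X\in\mathcal X$ and $F\ge F_0+\frac M2f(X)$. Equality holds if and only if all of the following hold:*

1. *$S=MI$, and the rows of $A$ are independent Gaussians with covariance $I-Q$.*
2. *$C_g=\theta_g(Z_g)/M$.*
3. *With $\Sigma_g=C_g(I+MC_g)^{-1}$, we have $\Psi_g=Y_g(I-\widehat A\Sigma_g\widehat A^\top)Y_g^\top/M$. The $B_g$ are independent matrix normals with mean $Y_g\widehat A\Sigma_g$, row covariance $\Psi_g$ and column covariance $\Sigma_g$.*

(Proof) Since $r_A$ has a density, $N=S-\widehat A^\top\widehat A\succ0$, and so $X\in\mathcal X$. Among distributions with given $\widehat A$ and $S$, the entropy is uniquely maximized by independent Gaussian rows with covariance $N/M$. Hence

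$$\tfrac2M\mathrm{KL}(r_A\|p(A))\ge\big[\operatorname{tr}(S/M)-\log|S/M|-H\big]-\log|I-Q| .\tag{3}$$

The bracket is nonnegative and vanishes only at $S=MI$.

Put $\Theta_g=S^{1/2}C_gS^{1/2}$ and $\Omega_g=\Theta_g(I+\Theta_g)^{-1}$. The remaining terms of $F$ are uniquely minimized by $r_B\propto p(B)\exp\langle\log p(Y|A,B)\rangle_{r_A}$. This is the distribution in condition 3 with $\Sigma_g=S^{-1/2}\Omega_gS^{-1/2}$. By Gaussian integration, view $g$ then contributes

$$\tfrac M2\log|2\pi\Psi_g|+\tfrac{L_g}2\log|I+\Theta_g|+\tfrac12\operatorname{tr}\Psi_g^{-1}Y_g(I-X\Omega_gX^\top)Y_g^\top .$$

The unique optimal noise covariance is $\Psi_g=Y_g(I-X\Omega_gX^\top)Y_g^\top/M$, whose determinant is $|Y_gY_g^\top/M|\,|I-\Omega_gZ_g|$. So view $g$ contributes its share of $F_0$ plus $\frac M2J_g$, where

$$J_g=\log|I+\Theta_g(I-Z_g)|-(1-\alpha_g)\log|I+\Theta_g| .$$

Drop the index $g$, and put $E=I-Z\succ0$ and $T=(I+E^{1/2}\Theta E^{1/2})^{-1}$, so that $0\prec T\preceq I$. Since $|I+\Theta|=|T^{-1}-Z|/|E|$,

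$$J=-\alpha\log|T|-(1-\alpha)\log|I-Z^{1/2}TZ^{1/2}|+(1-\alpha)\log|E| .$$

Work in an eigenbasis of $Z$. By Hadamard's inequality, replacing $T$ by its diagonal strictly decreases $J$ unless $T$ is already diagonal. For an eigenvalue $z$, the function

$$-\alpha\log t-(1-\alpha)\log(1-tz)+(1-\alpha)\log(1-z)$$

has the unique minimizer $t=\min(1,\alpha/z)$ on $(0,1]$, with value $-\varphi(z)$. Thus $J\ge-\operatorname{tr}\varphi(Z)$, with equality exactly when $\Theta=\theta(Z)$. Adding (3) proves the lemma. □

**Lemma 2** *The function $f$ attains its minimum on $\mathcal X$. At any stationary point, the matrices $P_g=\varphi_g'(Z_g)$ satisfy*

$$\alpha_1P_1=\alpha_2P_2=:\Lambda .\tag{4}$$

*Moreover, $Z_1$, $Z_2$, $Q$ and $\Gamma=X^\top\Pi_1\Pi_2X$ are functions of $\Lambda$, and $X$ vanishes on $\ker\Lambda$.*

(Proof) Let the columns of $U_g$ be an orthonormal basis of the row space of $Y_g$, and put $U=(U_1,U_2)$. By (2), $\kappa=|U^\top U|>0$. Fischer's inequality gives

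$$|I-Z_1|\,|I-Z_2|\ge|U^\top(I-XX^\top)U|=\kappa\,|I-X^\top U(U^\top U)^{-1}U^\top X|\ge\kappa\,|I-Q| .$$

Also $\varphi_g(z)\le-(1-\alpha_g)\log(1-z)$. With $\alpha_0=\min_g\alpha_g$, we obtain

$$f\ge-\alpha_0\log|I-Q|+(1-\alpha_0)\log\kappa .$$

So $f$ diverges at the boundary of the bounded open set $\mathcal X$, and it attains its minimum.

The function $f$ is continuously differentiable. With $W=(I-Q)^{-1}$, its stationarity condition is

$$XW=\Pi_1XP_1+\Pi_2XP_2 .\tag{5}$$

Multiplying from the left by $X^\top$, and by $X^\top\Pi_1$, gives

$$W=I+Z_1P_1+Z_2P_2,\qquad Z_1W=Z_1P_1+\Gamma P_2 .\tag{6}$$

Let $m_g(z)=\min(z,\alpha_g)=z-z(1-z)\varphi_g'(z)$. Substituting the first equation of (6) into the second yields the first identity below. Exchanging the views and transposing yields the second:

$$(\Gamma-Z_1Z_2)P_2=m_1(Z_1),\qquad P_1(\Gamma-Z_1Z_2)=m_2(Z_2).\tag{7}$$

Since $\varphi_g'm_g=\alpha_g\varphi_g'$, we conclude that

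$$\alpha_1P_1=P_1m_1(Z_1)=P_1(\Gamma-Z_1Z_2)P_2=m_2(Z_2)P_2=\alpha_2P_2 .$$

If $\Lambda v=0$, then $Wv=v$ by (6), and so $Xv=0$ by (5). All four matrices then annihilate $v$.

If $\Lambda v=\lambda v$ with $\lambda>0$, put $p_g=\lambda/\alpha_g$. Then $Z_gv=z_gv$, where $z_g\in(\alpha_g,1)$ is the unique solution of $\varphi_g'(z_g)=p_g$. By (6) and (7), $Qv=qv$ and $\Gamma v=\gamma v$, where

$$\frac1{1-q}=1+z_1p_1+z_2p_2,\qquad\gamma=z_1z_2+\frac{\alpha_1}{p_2}=z_1z_2+\frac{\alpha_2}{p_1}.\tag{8}$$

These numbers depend only on $\lambda$. □

(Proof of Theorem 1) Since $f(XO)=f(X)$ for orthogonal $O$, some minimizer of $f$ has diagonal $\Lambda$. Its $Z_g$ are diagonal by Lemma 2. The equality conditions of Lemma 1 can therefore be met with diagonal $C_g$, and $F^{\rm VB}=F_0+\frac M2\min f$ is attained.

Now take any minimizer of $F$. It satisfies the equality conditions, and its $X$ minimizes $f$. The matrix $\theta_1(Z_1)=MC_1$ is diagonal. Since $\varphi_1'$ is a function of $\theta_1$, the matrix $\Lambda$ is diagonal, and hence so is $Q$. Thus the covariances $I-Q$ and $\Sigma_g$ in Lemma 1 are all diagonal. □

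We now solve for the individual columns. Put $\beta_g=(1-\alpha_g)/\alpha_g$, and let $g'$ denote the view other than $g$. For $0<\xi<1$, define

$$s(\xi)=\frac{\big(\alpha_1+(1-\alpha_1)\xi\big)\big(\alpha_2+(1-\alpha_2)\xi\big)}{\xi},$$

$$k_g(\xi)=\frac{(\beta_g-\beta_{g'})\xi+\sqrt{(\beta_1-\beta_2)^2\xi^2+4\xi(1+\beta_1\xi)(1+\beta_2\xi)}}{2(1+\beta_g\xi)},\tag{9}$$

$$\Delta(\xi)=\log(1-\xi)+\sum_g\alpha_g\log\Big(1+\frac{k_g}{\alpha_g(1-k_g)}\Big).$$

The function $s$ decreases up to $\xi_c=(\beta_1\beta_2)^{-1/2}<1$, and then increases to $1$. Its minimum is $\rho_+^2$, where

$$\rho_\pm=\sqrt{\alpha_1(1-\alpha_2)}\pm\sqrt{\alpha_2(1-\alpha_1)} .$$

**Lemma 3** *The pair (9) is the unique $(k_1,k_2)\in(0,1)^2$ with $k_1k_2=\xi$ and*

$$\frac1{k_1}+\beta_1(1-k_1)=\frac1{k_2}+\beta_2(1-k_2).\tag{10}$$

*There is $\underline\xi\in(\xi_c,1)$ such that $\Delta$ is positive on $(0,\underline\xi)$, and negative and strictly decreasing on $(\underline\xi,1)$.*

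(Proof) Each side of (10) decreases from $\infty$ to $1$ on $(0,1)$. Write the common value as $\mu=1+1/\lambda$. Then $k_1$, $k_2$ and $\xi=k_1k_2$ increase smoothly from $0$ to $1$ as $\lambda$ runs through $(0,\infty)$. Substituting $k_2=\xi/k_1$ in (10) gives

$$(1+\beta_1\xi)k_1^2-(\beta_1-\beta_2)\xi k_1-\xi(1+\beta_2\xi)=0,$$

whose positive root is (9). The same holds for $k_2$ by symmetry.

Put $z_g=\alpha_g+(1-\alpha_g)k_g$. Then

$$\varphi_g'(z_g)=\frac{k_g}{z_g(1-k_g)},\tag{11}$$

and (10) says exactly that $\alpha_g\varphi_g'(z_g)=\lambda$ for both $g$. The $g$-th logarithm in $\Delta$ is $\log\frac{z_g}{\alpha_g(1-k_g)}$, with differential $\varphi_g'(z_g)\,dk_g/k_g$. Therefore

$$\Delta'(\xi)=\frac\lambda\xi-\frac1{1-\xi}=-\frac{\lambda\,(\mu\xi-1)}{\xi(1-\xi)} .$$

By (10),

$$\mu\xi-1=\beta_1\xi(1-k_1)-(1-k_2)=\beta_2\xi(1-k_2)-(1-k_1).$$

Eliminating $1-k_2$ gives

$$(1+\beta_2\xi)(\mu\xi-1)=(\beta_1\beta_2\xi^2-1)(1-k_1).$$

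Hence $\Delta'>0$ on $(0,\xi_c)$ and $\Delta'<0$ on $(\xi_c,1)$. Clearly $\Delta(0+)=0$. As $\xi\to1$, we have $\lambda(1-k_g)\to\alpha_g$, so $\Delta=-(1-\alpha_1-\alpha_2)\log\lambda+O(1)\to-\infty$. □

Let $\underline\rho=\sqrt{s(\underline\xi)}\in(\rho_+,1)$.

**Theorem 2** *Assume (2), and let $\widehat H$ be the number of $h\le H$ with $\rho_h>\underline\rho$. For $h\le\widehat H$, let*

$$\xi_h=\frac{\rho_h^2-\alpha_1-\alpha_2+2\alpha_1\alpha_2+\sqrt{(\rho_h^2-\rho_+^2)(\rho_h^2-\rho_-^2)}}{2(1-\alpha_1)(1-\alpha_2)}\tag{12}$$

*be the larger root of $s(\xi)=\rho_h^2$. Put $k_{gh}=k_g(\xi_h)$ and $z_{gh}=\alpha_g+(1-\alpha_g)k_{gh}$. Then $F^{\rm VB}=F_0+\frac M2\sum_{h\le\widehat H}\Delta(\xi_h)$. This value is attained by*

$$\Psi_g=\frac1MY_g\Big(I-\sum_{h\le\widehat H}k_{gh}u_{gh}u_{gh}^\top\Big)Y_g^\top,\qquad c_{gh}^2=\frac{k_{gh}}{L_g(1-k_{gh})},$$

*together with the independent posteriors*

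$$a_h\sim\mathcal N\bigg(\frac{\sqrt M}{1-\xi_h}\sum_g\frac{k_{gh}(1-k_{g'h})}{\sqrt{z_{gh}}}\,u_{gh},\ \ \frac{(1-k_{1h})(1-k_{2h})}{1-\xi_h}I_M\bigg),$$

$$b_{gh}\sim\mathcal N\bigg(\frac{k_{gh}}{\sqrt{Mz_{gh}}}\,Y_gu_{gh},\ \ \frac{k_{gh}}{Mz_{gh}}\Psi_g\bigg).$$

*For $h>\widehat H$, we take $c_{gh}=0$, $b_{gh}=0$ and $a_h\sim\mathcal N(0,I_M)$.*

(Proof) Take a stationary point of $f$, rotated so that $\Lambda$ is diagonal. Let $x$ be a nonzero column. By Lemma 2, it has associated numbers $z_g,p_g,q,\gamma$ satisfying (8). By (5),

$$x=(1-q)\big(p_1\sqrt{z_1}\,u_1+p_2\sqrt{z_2}\,u_2\big),\qquad u_g=\Pi_gx/\sqrt{z_g}.\tag{13}$$

The $u_g$ are unit vectors. Applying $\Pi_1$ and $\Pi_2$ to (13) shows that $\Pi_1u_2=\rho u_1$ and $\Pi_2u_1=\rho u_2$, where $\rho=u_1^\top u_2=\gamma/\sqrt{z_1z_2}>0$. So $\rho$ is a canonical correlation. Since $Z_1$ is diagonal, different columns have orthogonal vectors $u_1$. They therefore use different canonical correlations, counted with multiplicity.

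Put $k_g=(z_g-\alpha_g)/(1-\alpha_g)$ and $\xi=k_1k_2$. By (4) and (11), Eq. (10) holds. Substituting (11) into (8) gives

$$1-q=\frac{(1-k_1)(1-k_2)}{1-\xi},\qquad\gamma=\frac{z_2}{k_2}\big(\alpha_1+(1-\alpha_1)\xi\big)=\frac{z_1}{k_1}\big(\alpha_2+(1-\alpha_2)\xi\big).\tag{14}$$

Multiplying the two expressions for $\gamma$ gives $\rho^2=s(\xi)$. The column contributes

$$-\log(1-q)-\sum_g\varphi_g(z_g)=\Delta(\xi)$$

to $f$. By Lemma 3, this is negative only if $\rho>\underline\rho$ and $\xi$ is the larger root, and it then decreases with $\rho$. Since the minimum of $f$ is a stationary point, $\min f\ge\sum_{h\le\widehat H}\Delta(\xi_h)$.

Conversely, fix $h\le\widehat H$. Take $k_g,z_g$ as in the theorem, put $p_g=\varphi_g'(z_g)$, and define $q$ and $\gamma$ by (8). Define $x_h$ by the first equation of (13) with $u_g=u_{gh}$. Eq. (14) and $s(\xi_h)=\rho_h^2$ give $\gamma=\rho_h\sqrt{z_1z_2}$. Using also $p_1(1-z_1)=1-\alpha_1/z_1$, we get

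$$p_1+\rho_hp_2\sqrt{z_2/z_1}=p_1+z_2p_2+\frac{\alpha_1}{z_1}=1+z_1p_1+z_2p_2=\frac1{1-q}.$$

Thus $\Pi_1x_h=\sqrt{z_1}\,u_{1h}$. Likewise $\Pi_2x_h=\sqrt{z_2}\,u_{2h}$, and so $\|x_h\|^2=(1-q)(z_1p_1+z_2p_2)=q<1$. Set the remaining columns to zero. The matrices $Q$ and $Z_g$ are then diagonal, and $f(X)=\sum_{h\le\widehat H}\Delta(\xi_h)$. The stated formulas are the equality conditions of Lemma 1 at this $X$. □

No iteration or search is needed. One computes an ordinary CCA and keeps component $h\le H$ when $\rho_h>\rho_+$ and $\Delta(\xi_h)<0$. In the white-noise model, by contrast, [8] still needs a numerical search for the single noise variance.

## 4 Illustrative Results

In place of numerical experiments, we prove how the solution behaves on Gaussian data, and exhibit data on which nearby models lose column-wise independence.

### 4.1 Dimensionality Selection on Gaussian Data

The derivation above involves no randomness, yet it produces two objects of random matrix theory. First, the proof of Theorem 2 shows that a stationary point of $f$ can use a canonical correlation only if it is at least $\rho_+$. This is Wachter's upper edge for the canonical correlations of pure noise [13].

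Second, the formula for $\Psi_g$ shows that $k_{gh}$ is the fraction of the variance of the $h$-th canonical variate that is not assigned to noise. The product $k_{1h}k_{2h}=\xi_h$ is exactly the bias-corrected estimator of the squared canonical correlation proposed by Bao, Hu, Pan and Zhou [2, Eq. (2.8)].

**Corollary 1** *Let the columns of $Y$ be i.i.d. centered Gaussian vectors with nonsingular covariance. Suppose that the nonzero squared population canonical correlations are fixed numbers $1>\xi_1^*\ge\dots\ge\xi_{H^*}^*>0$, with $H^*\le H$. Let $M\to\infty$ with $L_1>L_2$, and let $\alpha_1,\alpha_2$ converge to positive limits whose sum is less than one. Evaluate $\underline\xi$ at these limits, and assume that no $\xi_h^*$ equals it. Then, almost surely,*

$$\widehat H=\#\{h:\xi_h^*>\underline\xi\}\quad\text{for all large }M,$$

*and $k_{1h}k_{2h}\to\xi_h^*$ for every retained component.*

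(Proof) Put $\xi_h^*=0$ for $h>H^*$. Under these assumptions, [2, Theorem 1.8] states that $\rho_h^2\to s(\max(\xi_h^*,\xi_c))$ almost surely for each fixed $h$, with $s$ and $\xi_c$ evaluated at the limits. The threshold $\underline\xi$ is a simple zero of $\Delta$, so it is continuous in $(\alpha_1,\alpha_2)$. Since $s$ increases strictly on $[\xi_c,1)$ and $\underline\xi>\xi_c$, the claim follows by applying Theorem 2 to $h\le H^*+1$. The later $\rho_h$ are no larger than $\rho_{H^*+1}$. □

Thus, in this regime, no spurious component is kept, and the true dimension is recovered exactly when $\xi_{H^*}^*>\underline\xi$. The rule is conservative. For $\alpha_1=\alpha_2=0.1$, outliers appear at $\xi_c=1/9$, whereas $\underline\xi\approx0.46$.

### 4.2 Artificial Data on Which Column-wise Independence Is Harmful

Factorized posteriors are known to favor orthogonal loadings [4], while view-specific priors favor sparse ones. The next example sets these preferences against each other. Let $H=2$, and let $Y\in\mathbb R^{3\times M}$ satisfy

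$$\frac{YY^\top}{M}=R=\begin{pmatrix}2&1&0\\1&3&1\\0&1&2\end{pmatrix}=B^\circ B^{\circ\top}+I,\qquad B^\circ=\begin{pmatrix}1&0\\1&1\\0&1\end{pmatrix}.$$

**Theorem 3** *For these data, $F^{\rm simple}-F^{\rm VB}\ge\frac15\log M$ for all sufficiently large $M$ in each of the following models:*

*(a) three views, each consisting of one row;*

*(b) two views, consisting of rows $\{1,2\}$ and row $\{3\}$, with each $\Psi_g$ restricted to multiples of the identity.*

If the restriction on $\Psi_g$ in (b) is removed, the gap is zero by Theorem 1.

(Proof) In both models $\Psi_g=\psi_gI$. Let $\Psi$ be the block diagonal matrix of the $\Psi_g$, and put $F_1=\frac M2\log|2\pi eR|$. Define the *weight* of a loading matrix as the sum of $L_g$ over its nonzero blocks $b_{gh}$. The weight $n$ of $B^\circ$ is $4$ in (a) and $5$ in (b).

*Upper bound on $F^{\rm VB}$.* Take $\Psi=I$ and $r_A=p(A|Y,B^\circ)$. On the nonzero blocks of $B^\circ$, take $c_{gh}=1$ and independent $b_{gh}\sim\mathcal N(b_{gh}^\circ,I/M)$. Prune the other blocks. We have $-\log p(Y|B^\circ)=F_1$ and $\langle\|a_h\|^2\rangle=M$, so

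$$F^{\rm VB}\le F_1+\tfrac n2\log M+O(1).\tag{15}$$

*Lower bound on $F^{\rm simple}$.* Let $r$ be column-wise independent with $F<\infty$. Rescaling $(a_h,b_h,c_{gh})$ to $(ta_h,b_h/t,c_{gh}/t)$ changes only the KL term of $a_h$, which is smallest when $\langle\|a_h\|^2\rangle=M$. So we may assume this equality.

Let $\widehat B=\langle B\rangle$, and put

$$y_{gh}=\frac{\|\widehat b_{gh}\|^2}{L_g\psi_g},\qquad v_{gh}=\frac{\langle\|b_{gh}-\widehat b_{gh}\|^2\rangle}{L_g\psi_g}.$$

The KL term of $B$ is at least the sum of the KL terms of its blocks. By the Gaussian entropy bound and minimization over $c_{gh}$, an unpruned block has KL term at least $\frac{L_g}2\log(1+y_{gh}/v_{gh})$. Its fluctuation also adds $\frac{L_g}2Mv_{gh}$ to the expected negative log-likelihood. Together these are at least $\frac{L_g}2\log(1+My_{gh})$, because $\log(1+x/t)+t\ge\log(1+x)$ for $x\ge0$ and $t>0$. For a pruned block this bound is trivial.

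The rest of $F$ equals $-\log p(Y|\widehat B)+\mathrm{KL}(r_A\|p(A|Y,\widehat B))$. The latter posterior has independent Gaussian rows with precision $K=I+\widehat B^\top\Psi^{-1}\widehat B$. The smallest KL divergence to it from a distribution with independent columns is

$$\tfrac M2\log\frac{K_{11}K_{22}}{|K|}\ge\frac{MK_{12}^2}{2K_{11}K_{22}}$$

(see [3, Section 10.1.2]). Hence

$$F-F_1\ge M\,\mathrm{KL}\big(\mathcal N(0,R)\,\|\,\mathcal N(0,\widehat B\widehat B^\top+\Psi)\big)+\frac{MK_{12}^2}{2K_{11}K_{22}}+\sum_{g,h}\frac{L_g}2\log(1+My_{gh}).\tag{16}$$

*Comparison.* Suppose that the claim fails. By (15), there are column-wise independent $r$ with $F-F_1\le(\frac n2+\frac15)\log M+O(1)$ along a sequence $M\to\infty$. The first term of (16) forces $\widehat B\widehat B^\top+\Psi\to R$. Passing to a subsequence, $(\widehat B,\Psi)\to(B^*,\Psi^*)$ with $B^*B^{*\top}+\Psi^*=R$.

We claim that $B^*$ has weight at least $n$, and that weight $n$ implies the following: every view has a nonzero block, exactly one view $g_0$ has two, and these two are not orthogonal.

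In (a), if a column is nonzero in all three rows, then $R_{13}=0$ forces the other column to be nonzero in rows 1 and 3. The weight is then at least $5$. Otherwise, $R_{12}R_{23}\ne0$ forces the supports to be $\{1,2\}$ and $\{2,3\}$, and the claim holds with $g_0=2$.

In (b), the cross-covariance $w=(0,1)^\top=\sum_hb^*_{1h}b^*_{2h}$ is not an eigenvector of

$$\begin{pmatrix}2&1\\1&3\end{pmatrix}=\psi_1^*I+\sum_hb^*_{1h}b^{*\top}_{1h}.$$

So both $b^*_{1h}$ are nonzero, and at least one $b^*_{2h}$ is nonzero. If the weight is $5$, only one $b^*_{2h}$ is nonzero, and the corresponding $b_{1h}^*$ is parallel to $w$. It cannot be orthogonal to the other block of view 1, since $w$ would then be an eigenvector. The claim holds with $g_0=1$.

The $\psi_g$ are bounded above, and each nonzero block of $B^*$ contributes at least $\frac{L_g}2\log(M/\psi_g)-O(1)$ to (16). So the weight is exactly $n$. The remaining allowance of $\frac15\log M+O(1)$ forces $1/\psi_g=O(M^{2/5})$ for every $g$, and $y_{gh}=O(M^{-3/5})$ for the zero blocks of $B^*$.

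It follows that $K_{hh}=O(M^{2/5})$. In $K_{12}=\sum_g\widehat b_{g1}^\top\widehat b_{g2}/\psi_g$, the terms with $g\ne g_0$ are $O(M^{-3/10}M^{1/5})\to0$, while the term $g_0$ stays away from zero. The middle term of (16) is therefore at least a positive constant times $M^{1/5}$, a contradiction. □

## 5 Conclusion and Discussion

We have asked whether column-wise independence stays harmless when each view has its own relevance parameters. For two fully observed views with more samples than variables, learned noise covariances and learned conjugate priors, it does, and the global solution is explicit. With a third view, or with white noise in each of two views, the loss can grow without bound.

The role of the two views is visible in (7). Each equation there contains a single cross term, so comparing the two equations gives the identity (4). With more views, the cross terms enter through sums and can no longer be isolated. That stationary points select canonical directions has precedents in maximum-likelihood estimation [1, 12]. What (4) adds is that two independently learned priors must agree on the latent axes.

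Our results concern the empirical Bayesian scenario with the prior (1). They do not cover fixed view-specific hyperparameters, priors that are not scaled by the noise, or the case $L_1+L_2\ge M$. Theorem 3 gives only a lower bound on the loss, and its worst-case order remains open.
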